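\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Making Gradients Small with the Optimal Constant\\ in the Presence of a Monotone Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Park, and Ryu's FISTA-G reduces the squared subgradient norm of a composite convex function $F=f+g$ to $264L(F(x_0)-F_\star)/(K+2)^2$. In this work, we replace $\partial g$ with an arbitrary maximal monotone operator and determine the optimal leading constant for the resulting problem. We present a method whose squared residual after $K$ gradient and $K$ resolvent evaluations is at most $4L\Gap(x_0)/((K+1)(K+2))$, where $\Gap(x_0)\le F(x_0)-F_\star$ in the composite case. We then prove that no first-order method has a leading constant below $4$ on this class, even if it is adaptive, randomized, and parallel, and knows the monotone operator completely.
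\end{abstract}

\section{Introduction}

Since Nesterov asked how to make gradients small \cite{nesterov2012}, the optimal order of convergence has been settled by OGM-G \cite{kimfessler} for smooth convex minimization and by Lee, Park, and Ryu's FISTA-G \cite{lpr} for composite minimization. The optimal constant has been more elusive. The leading constant $4$ of OGM-G is the best possible for fixed-step methods \cite{gjp}, but randomization beats it \cite{gsw}, and the literature has no matching lower bound for general methods.

In this work, we consider the sum of a smooth convex gradient and an arbitrary maximal monotone operator. This class contains composite minimization, and also variational inequalities and saddle-point problems that have no objective function. We present a method, R-OGM-G, that extends the FISTA-G theorem \cite[Theorem~1]{lpr} to the whole class, weakens its initial condition, and lowers its constant from $264$ to $4$.

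On this class, the constant $4$ is optimal among all first-order methods. The hard instance pairs a smooth convex function with a skew-symmetric linear operator that is disclosed to the method in advance.

\subsection{Preliminaries and notations}

Let $\cH$ be a real Hilbert space, such as $\R^n$. A function is $L$-smooth if it has an $L$-Lipschitz gradient. An operator $A\colon\cH\rightrightarrows\cH$ is monotone if $\ip{a-a'}{x-x'}\ge0$ whenever $a\in Ax$ and $a'\in Ax'$, and is maximal monotone if it also has no proper monotone extension. In that case, the resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$ is single-valued, defined everywhere, and nonexpansive for each $\lambda>0$ \cite{bc}. If $g$ is closed, convex, and proper, then $\partial g$ is maximal monotone and $J_{\lambda\partial g}=\Prox_{\lambda g}$.

We study the problem
\begin{equation}
\underset{x\in\cH}{\text{find}}\qquad 0\in\nabla f(x)+Ax,
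\tag{M}\label{M}
\end{equation}
with $f\colon\cH\to\R$ convex and $L$-smooth and $A$ maximal monotone. We call this the monotone setup. Following \cite{lpr}, the case $A=0$ is the smooth convex setup and the case $A=\partial g$ is the prox-grad setup, where we write $F=f+g$ and $F_\star=\inf F$. The residual $\min\norm{\nabla f(x)+Ax}$ is the least norm of an element of $\nabla f(x)+Ax$, and is $\infty$ if $Ax=\emptyset$.

We measure the starting point by the Minty-type gap (cf.\ \cite{clo})
\[
\Gap(x_0)=\sup_{x\in\cH,\ a\in Ax}\big\{f(x_0)-f(x)+\ip{a}{x_0-x}\big\}.
\]
In the prox-grad setup, the subgradient inequality gives
\begin{equation}
\Gap(x_0)\le F(x_0)-F_\star.
\label{eq:gapF}
\end{equation}
The left side can be much smaller: for $f=0$ and $g(x)=x-\log x$, we have $\Gap(0)=1$ while $F(0)=\infty$. If $A$ is linear and skew-symmetric, then $\Gap(0)=f(0)-\inf f$.

\subsection{Prior works}

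In the smooth convex setup, Kim and Fessler's OGM-G \cite{kimfessler} has the rate $(4+o(1))L(f(x_0)-\inf f)/K^2$ on the squared gradient norm. Grimmer, Jo, and Park \cite{gjp} proved its optimality among fixed-step methods. Grimmer, Shu, and Wang \cite{gsw} then found a randomized method with leading constant at most $3.976$ in expectation. Exact oracle lower bounds are known for function values \cite{drori2017,drori2026}, and their extension to the gradient norm is raised as an open question in \cite{gjp,drori2026}. Preceding OGM-G with an accelerated method for function values gives the order $\norm{x_0-x_\star}^2/K^4$ \cite[Remark~2.1]{nggd}. This order is optimal \cite{nemirovsky1992}, and lemniscate acceleration \cite{lemniscate} attains it with a better constant.

In the prox-grad setup, \cite[Theorem~1]{lpr} states that FISTA-G, with $K+1$ prox-grad steps, produces a point $x$ such that
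\begin{equation}
\min\norm{\partial F(x)}^2\le\frac{264L}{(K+2)^2}\big(F(x_0)-F_\star\big).
\label{eq:fistag}
\end{equation}
The constant was lowered in \cite{hdual,florea}. The best published leading constant we know of is about $4.94$, due to Bok and Altschuler's proximal OGM-G \cite{bok}. All of these analyses use the function values of $g$.

In the monotone setup, Halpern iteration treats $\nabla f$ as a generic cocoercive operator and gives the order $\norm{x_0-x_\star}^2/K^2$ on the squared residual \cite{diakonikolas}. Chen, Lan, and Ouyang \cite{clo} showed that the gradient part of a variational inequality can be accelerated when the error is measured by a gap function. See \cite{chenwei,nod} for other accelerated methods that separate a gradient from a monotone remainder.

We borrow several techniques. Our Lyapunov function is a rewriting of the one introduced for OGM-G in \cite{lpr}. Taking long proximal steps along an auxiliary sequence goes back to \cite{at,tseng}, and merging two sequences at the last iteration is a feature of OptISTA \cite{optista}. The lower bound uses zero-chains and resisting oracles \cite{ny,cdhs}, a smoothed maximum of affine functions \cite{gn}, and near-orthogonality to handle randomized and parallel queries \cite{dg}.

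\subsection{Contribution}

This paper has two main results, an upper bound and a lower bound. Theorem~\ref{thm:upper} strengthens \eqref{eq:fistag} in its hypothesis, its initial condition, and its constant. Theorem~\ref{thm:lower} shows that the new leading constant cannot be improved in the monotone setup. To our knowledge, it is the first lower bound of this type that has the sharp leading constant and applies to arbitrary first-order methods. Its proof hides a continuum of points at once and uses a skew-symmetric operator to keep them from interfering with each other.

As a minor contribution, we obtain the order $\norm{x_0-x_\star}^2/K^4$ for every maximal monotone $A$.

\section{Making gradients small with constant $4$ in the monotone setup}
\label{sec:upper}

In this section, we present R-OGM-G (Resolvent-OGM-G). Fix the iteration count $K\ge1$, and take the coefficients of OGM-G:
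\[
\theta_{K+1}=0,\qquad
\theta_k=\frac{1+\sqrt{1+4\theta_{k+1}^2}}{2}\quad\text{for }k=1,\dots,K,\qquad
\theta_0=\frac{1+\sqrt{1+8\theta_1^2}}{2}.
\]
Further define
\[
\rho=\frac1{\theta_0^2},\qquad
b_k=\theta_{k-1}+\theta_k\quad(1\le k\le K),\qquad
B_k=\sum_{j=k+1}^{K}b_j\quad(0\le k\le K).
\]

\subsection{Accelerated $\cO(\Gap(x_0)/K^2)$ rate with R-OGM-G}

The method (\textbf{R-OGM-G}) starts from $u_0=x_0$ and $p_0=s_0=0$, and sets
\begin{align*}
p_k&=p_{k-1}+\frac1{\theta_{k-1}}\big(\nabla f(x_{k-1})+a_1-p_{k-1}\big)\\
s_k&=s_{k-1}+\frac{b_k}{B_{k-1}}\big((1-\rho)(a_k-a_1)-s_{k-1}\big)\\
d_k&=p_k+\frac{(\theta_{k-1}-1)s_{k-1}+(\theta_k+1)s_k}{b_k}\\
z_k&=u_{k-1}-\frac{B_{k-1}}{L}d_k,\qquad a_k\in Az_k\\
u_k&=u_{k-1}-\frac{b_k}{L}d_k\\
x_k&=u_k-\frac{\theta_k-1}{L}(p_k+s_k)\qquad\qquad\text{for }k=1,\dots,K.
\end{align*}
The first four lines are implicit in $a_k$, and one resolvent evaluation solves them. Indeed, they read $z_k=\tilde z_k-\lambda_ka_k$, where $\tilde z_k$ is the value obtained by substituting $a_k=0$ and
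\[
\lambda_1=\frac{B_0}{L\theta_0},\qquad \lambda_k=\frac{(1-\rho)(\theta_k+1)}{L}\quad\text{for }k\ge2.
\]
Hence $z_k=J_{\lambda_kA}(\tilde z_k)$ and $a_k=(\tilde z_k-z_k)/\lambda_k$. The method uses $K$ gradients and $K$ resolvents and stores a constant number of vectors. Since $\theta_K=1$ and $B_{K-1}=b_K$, we have $x_K=u_K=z_K$, so $a_K\in Ax_K$. When $A=0$, the $x_k$-iterates are those of OGM-G.

\begin{theorem}
\label{thm:upper}
For every instance of \eqref{M}, the output $x_K$ and $a_K\in Ax_K$ of R-OGM-G satisfies
\[
\norm{\nabla f(x_K)+a_K}^2
\le\frac{2L}{\theta_0^2-1}\Big(f(x_0)-f(x_K)+\ip{a_K}{x_0-x_K}\Big)
\le\frac{4L\Gap(x_0)}{(K+1)(K+2)}.
\]
In particular, in the prox-grad setup,
\[
\min\norm{\partial F(x_K)}^2\le\frac{4L}{(K+1)(K+2)}\big(F(x_0)-F_\star\big).
\]
\end{theorem}

For equal numbers of oracle calls, the last bound is more than $66$ times smaller than \eqref{eq:fistag}. The same bounds hold for the squared norm of the gradient mapping $L\big(x_K-J_{A/L}(x_K-\nabla f(x_K)/L)\big)$, because $x_K=J_{A/L}(x_K+a_K/L)$ and $J_{A/L}$ is nonexpansive.

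\begin{proof}[Proof outline]
Let $L=1$. We analyze the iterates as a perturbed run of OGM-G on the function $\hat f=f+\ip{a_K}{\cdot}$, which is determined only after the run has ended. For suitable shifts $\hat p_k$ and $\hat s_k$ of $p_k$ and $s_k$, the Lyapunov function of OGM-G obeys
\[
U_{k+1}\le U_k-2\ip{\hat p_{k+1}-\hat p_k}{\hat s_k}\qquad\text{for }k=1,\dots,K.
\]
The individual perturbations have no sign. However, the monotonicity inequalities between $z_k$ and $z_K$ bound $\sum_k\ip{\hat p_{k+1}-\hat p_k}{\hat s_k}$ from below by a sum of squares. Therefore
\[
\norm{\nabla\hat f(x_K)}^2=U_{K+1}\le U_1\le2\rho\big(\hat f(x_0)-\hat f(x_K)\big)+\rho\norm{\nabla\hat f(x_K)}^2.\qedhere
\]
\end{proof}

Section~\ref{app:upper} of the appendix contains the full proof.

\subsection{Accelerated $\cO(\norm{x_0-x_\star}^2/K^4)$ rate}

In the prox-grad setup, we can concatenate two methods as in \cite{nggd,lpr}. In the monotone setup, there is no objective value for a first phase to reduce, and $\Gap$ may be infinite. We get around this by combining the first inequality of Theorem~\ref{thm:upper} with a regularization in the spirit of \cite{nesterov2012}.

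Auslender and Teboulle's method \cite{at,tseng}, written with a resolvent, is (\textbf{AT}):
\begin{align*}
m_k&=\tfrac{k-1}{k+1}y_{k-1}+\tfrac2{k+1}w_{k-1}\\
w_k&=J_{\frac{k}{2L}A}\big(w_{k-1}-\tfrac{k}{2L}\nabla f(m_k)\big)\\
y_k&=\tfrac{k-1}{k+1}y_{k-1}+\tfrac2{k+1}w_k\qquad\text{for }k=1,\dots,K,
\end{align*}
where $y_0=w_0=x_0$. Let
\[
A_\mu x=Ax+\mu(x-x_0),\qquad \mu=\frac{\sqrt8L}{K(K+2)}.
\]
The operator $A_\mu$ is maximal monotone, and each of its resolvents costs one resolvent of $A$. The method (\textbf{AT+R-OGM-G}) applies $K$ iterations of AT to $(f,A_\mu)$, and then $K$ iterations of R-OGM-G to the same pair, started at $y_K$.

\begin{corollary}
\label{cor:dist}
Suppose \eqref{M} has a solution $x_\star$. The output $x_{2K}$ of AT+R-OGM-G satisfies
\[
\min\norm{\nabla f(x_{2K})+Ax_{2K}}^2\le\frac{32L^2}{K^2(K+2)^2}\norm{x_0-x_\star}^2.
\]
In the prox-grad setup, $K$ iterations of OptISTA followed by $K$ iterations of R-OGM-G, without regularization, give
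\[
\min\norm{\partial F(x_{2K})}^2\le\frac{4L^2}{(K+1)^3(K+2)}\norm{x_0-x_\star}^2.
\]
\end{corollary}

For comparison, the coefficient for FISTA+FISTA-G is $528L^2/(K+2)^4$ \cite[Corollary~1]{lpr}.

\begin{proof}
Let $x=x_{2K}$. Write the final element of $A_\mu x$ as $a+\mu(x-x_0)$ with $a\in Ax$, and let $v=\nabla f(x)+a$. Apply the first inequality of Theorem~\ref{thm:upper}, and bound its right side with Lemmas~\ref{lem:theta} and \ref{lem:at} of the appendix. This gives
\[
\norm{v+\mu(x-x_0)}^2\le\frac{4L}{(K+1)(K+2)}\cdot\frac{2L}{K(K+1)}\norm{x-x_0}^2\le\mu^2\norm{x-x_0}^2.
\]
Monotonicity of $\nabla f+A$ gives $\ip{v}{x-x_\star}\ge0$. Expanding the square, we get $\norm v^2\le2\mu\ip{v}{x_0-x}\le2\mu\ip{v}{x_0-x_\star}$. So $\norm v\le2\mu\norm{x_0-x_\star}$, which is the first claim.

After $K$ iterations, OptISTA outputs a point $y$ with $F(y)-F_\star\le L\norm{x_0-x_\star}^2/(K+1)^2$ \cite{optista}. Theorem~\ref{thm:upper}, started at $y$, gives the second claim.
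\end{proof}

\section{Matching lower bound for the monotone setup}
\label{sec:lower}

In this section, we show that the constant $4$ of Theorem~\ref{thm:upper} is optimal. We first state the result and then describe the hard instance.

\subsection{Optimality of the constant $4$}

A \emph{$K$-round method} is given $L$, $x_0$, a bound $\Delta\ge\Gap(x_0)$, and the entire operator $A$. In each of $K$ rounds, it chooses finitely many points and receives the values and gradients of $f$ there. It then outputs a point $x_{\mathrm{out}}$. Its choices are arbitrary measurable functions of the earlier answers and, if it is randomized, of a random seed. These functions are taken to be defined for all possible answers. No span condition is imposed. The method is \emph{sequential} if it chooses one point per round.

We regard complex spaces as real Hilbert spaces, using the real part of the Hermitian product.

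\begin{theorem}
\label{thm:lower}
Let $K\ge1$ and $L,\Delta>0$. Let $M$ be the least positive integer with $M-6M^{11/12}\ge K+1$, so that $M=K+\cO(K^{11/12})$. On the spaces below, let $x_0=0$ and let $A(r;\zeta)=(0;iL\zeta/M)$, which is linear and skew-symmetric.
\begin{itemize}
\item[(a)] Let $\cH=\R^m\times\C^m$ with $m\ge3K+5$. For every deterministic sequential $K$-round method, there is an $L$-smooth convex $f$ such that \eqref{M} has a solution, $\Gap(x_0)\le\Delta$, and
\begin{equation}
\norm{\nabla f(x_{\mathrm{out}})+Ax_{\mathrm{out}}}^2\ge\frac{4L\Delta}{M^2}.
\label{eq:lower}
\end{equation}
\item[(b)] Let $\cH=\ell^2(\R)\times\ell^2(\C)$ and $\varepsilon>0$. For every randomized $K$-round method, there is an $L$-smooth convex $f$ such that \eqref{M} has a solution, $\Gap(x_0)\le\Delta$, and \eqref{eq:lower} holds with probability at least $1-\varepsilon$.
\end{itemize}
\end{theorem}

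On a separable infinite-dimensional $\cH$, define the minimax rate
\[
\mathcal R_K=\inf_{\substack{\text{randomized}\\K\text{-round methods}}}\ \ \sup_{(f,A,x_0):\ \Gap(x_0)\le\Delta}\ \mathbb E\,\min\norm{\nabla f(x_{\mathrm{out}})+Ax_{\mathrm{out}}}^2.
\]

\begin{corollary}
\label{cor:minimax}
We have
\[
\frac{4L\Delta}{M^2}\le\mathcal R_K\le\frac{4L\Delta}{(K+1)(K+2)},
\qquad\text{and hence}\qquad
\lim_{K\to\infty}\frac{K^2\mathcal R_K}{L\Delta}=4.
\]
The same holds if the infimum is restricted to deterministic sequential methods.
\end{corollary}

\begin{proof}
R-OGM-G is a deterministic sequential $K$-round method, so Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, identify $\cH$ with $\ell^2(\R)\times\ell^2(\C)$ and let $\varepsilon\to0$ in Theorem~\ref{thm:lower}(b).
\end{proof}

The operator $A$ is essential here. By \cite[Theorem~1.1]{gsw}, Theorem~\ref{thm:lower}(b) would be false for large $K$ if we required $A=0$.

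\subsection{Structure of the hard instance}
\label{ss:instance}

A lower bound on function values needs to hide one minimizer. A lower bound on the residual must hide the solutions of $\nabla f(x)+Ax=q$ for all small $q$ simultaneously. We give each $q$ its own hidden point and its own chain of affine functions. The difficulty is that the chain of one point may rise above the minimum value at another point. The harmful part of this interference turns out to be antisymmetric in the two points, and we cancel it with additional complex coordinates. The operator $A$ then prevents the method from using those coordinates to its advantage.

\paragraph{The space.}
Let $L=1$, $N=K+1$, and $\Lambda=M^{1/4}$. Let $V=V_0\times\dots\times V_N$, where each block is $V_k=\R\times\C^2$. We write points of $V$ as $(r;\zeta)=(r_0,\dots,r_N;\zeta_0,\dots,\zeta_N)$ and set
\[
S(r;\zeta)=(0;i\zeta/M).
\]
Let $E_k$ be the subspace on which the blocks $k,\dots,N$ vanish. Thus $E_0=\{0\}$ and $E_{N+1}=V$.

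\paragraph{The hidden points.}
Let $\mathcal C$ be the set of $c=(\gamma_0,\dots,\gamma_N,\psi_1,\dots,\psi_N)\in\R^{2N+1}$ such that, with $\delta_j=\gamma_j-\gamma_{j+1}$,
\[
\gamma_0=1,\qquad\sum_{j=0}^{N-1}\delta_j^2\le\frac1M,\qquad\gamma_j^2\le\psi_j\le4\quad\text{for }j=1,\dots,N.
\]
This set is convex and compact. For $c\in\mathcal C$, define $\xi=(\xi_0,\dots,\xi_N)$ by $\xi_0=0$ and
\[
\xi_{j+1}=\frac1{\sqrt M}\Big(\gamma_j+i(M-j)\delta_j,\ \ 1+\frac i2\psi_{j+1}\Big)\in\C^2\qquad\text{for }j=0,\dots,N-1.
\]
The hidden point of $c$ is
\[
w(c)=\big(-M\gamma_0,\,-(M-1)\gamma_1,\,\dots,\,-(M-N)\gamma_N;\ iM\xi\big).
\]

\paragraph{The function.}
For $k=0,\dots,N$, $c\in\mathcal C$, and $y\in V$, define
\begin{align*}
G_k(c)&=(2\delta_0,\dots,2\delta_{k-1},\gamma_k,0,\dots,0;\ \xi_0,\dots,\xi_k,0,\dots,0)\in E_{k+1},\\
\ell_k(c,y)&=M-1-\sum_{j=1}^k\psi_j-\frac{14k}{\Lambda}-\Lambda\gamma_k^2+\ip{G_k(c)}{y}.
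\end{align*}
Note that $G_k$ is affine in $c$. Let
\[
h_k(y)=\max_{c\in\mathcal C}\ell_k(c,y),\qquad
H_k=\max\{0,h_0,\dots,h_k\},\qquad
f_k(x)=\min_{y\in V}\Big\{H_k(y)+\frac12\norm{x-y}^2\Big\}.
\]
Each $f_k$ is convex and $1$-smooth and depends only on the blocks $0,\dots,k$. The hard function is $f_N$.

\begin{lemma}
\label{lem:hidden}
For every $c\in\mathcal C$, we have $H_N(w(c))=0$. If also $\psi_j=\gamma_j^2$ for all $j$, then
\[
\ell_N(c,w(c))\ge-2-14M^{3/4}-4M^{1/4}.
\]
\end{lemma}

\begin{lemma}
\label{lem:chain}
If $0\le k\le K$ and $\dist(x,E_k)\le M^{-2}$, then $f_N(x)=f_k(x)$ and $\nabla f_N(x)=\nabla f_k(x)\in E_{k+1}$.
\end{lemma}

\begin{lemma}
\label{lem:residual}
If $\dist(x,E_K)\le M^{-2}$, then $\norm{\nabla f_N(x)+Sx}^2\ge4(M-1)/M^2$.
\end{lemma}

\begin{proof}[Proof outline of Theorem~\ref{thm:lower}]
The pair $(f_N,S)$ has $\Gap(0)\le M-1$. We embed $V$ into $\cH$ one block at a time, by an isometry that commutes with $S$, and place each block (nearly) orthogonally to the queries made so far. By Lemma~\ref{lem:chain}, each round reveals at most one block. The output therefore corresponds to a point near $E_K$, where Lemma~\ref{lem:residual} applies.
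\end{proof}

Section~\ref{app:lower} of the appendix contains the full proofs.

\section{Conclusion}

We extended the FISTA-G theorem from subdifferentials to maximal monotone operators and showed that the minimax rate on the squared residual is $(4+o(1))L\Delta/K^2$ when $\Gap(x_0)\le\Delta$. A fixed-step method with one resolvent per gradient attains this rate. Adaptivity, randomization, parallel queries, and unlimited access to $A$ do not improve the leading constant.

Some questions remain. Our lower bound is sharp only asymptotically, and we made no attempt to optimize the term $6M^{11/12}$. Since the hard instance uses a skew-symmetric operator, it does not determine the optimal constants of the smaller smooth convex and prox-grad classes. Finally, Corollary~\ref{cor:dist} has the optimal order, but we do not know the optimal constant under a bound on $\norm{x_0-x_\star}$.

\appendix

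\section{Preliminary facts and inequalities}

We use three standard facts \cite{bc,hul}.
\begin{itemize}
\item[(F1)] If $f$ is convex and $1$-smooth, then for all $x,y$,
\[
\tfrac12\norm{\nabla f(x)-\nabla f(y)}^2\le f(x)-f(y)-\ip{\nabla f(y)}{x-y}\le\tfrac12\norm{x-y}^2.
\]
\item[(F2)] If $H$ is closed, convex, and proper, its Moreau envelope $\min_y\{H(y)+\frac12\norm{x-y}^2\}$ is convex and $1$-smooth. Its gradient at $x$ is $x-y\in\partial H(y)$, where $y=\Prox_H(x)$.
\item[(F3)] If $H$ is the maximum of a compact family of affine functions on a finite-dimensional space, then $\partial H(y)$ is the convex hull of the slopes of the functions that attain the maximum at $y$.
\end{itemize}

\begin{lemma}
\label{lem:theta}
Let $e_k=1+\theta_k-\theta_{k-1}$ for $k=1,\dots,K$. Then:
\begin{itemize}
\item[(i)] $B_0=\theta_0^2-1$, so $\rho B_0=1-\rho$, and $B_k=2\theta_k^2-\theta_k-1$ for $k=1,\dots,K$;
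\item[(ii)] $e_k\ge0$ for $k\ge2$, and $\sum_{k=1}^Kb_ke_k=0$;
\item[(iii)] $\theta_0^2-1\ge(K+1)(K+2)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
By definition, $\theta_k^2-\theta_k=\theta_{k+1}^2$ for $1\le k\le K$ and $\theta_0^2-\theta_0=2\theta_1^2$. Thus $\sum_{j=k+1}^K\theta_j=\theta_{k+1}^2$, and $B_k=\theta_k-1+2\theta_{k+1}^2$ for $0\le k\le K$. This gives (i).

For $1\le k\le K$, the formula $\theta_k=\frac12+(\frac14+\theta_{k+1}^2)^{1/2}$ shows $\frac12\le\theta_k-\theta_{k+1}\le1$. Moreover, $\sum_kb_ke_k=B_0+\sum_k(\theta_k^2-\theta_{k-1}^2)=B_0+1-\theta_0^2=0$. This gives (ii).

Finally, $\theta_1\ge(K+1)/2$, and $(\theta_1+1)\theta_1\le2\theta_1^2$ implies $\theta_0\ge\theta_1+1$. So $B_0\ge\theta_1+2\theta_1^2\ge(K+1)(K+2)/2$.
\end{proof}

The next lemma is the usual analysis of AT, with monotonicity in place of the subgradient inequality, as in \cite{clo}.

\begin{lemma}
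\label{lem:at}
For every maximal monotone $A$, every $x$, and every $a\in Ax$, the output of AT satisfies
\[
f(y_K)-f(x)+\ip{a}{y_K-x}\le\frac{2L}{K(K+1)}\norm{x_0-x}^2.
\]
\end{lemma}

\begin{proof}
By scaling, let $L=1$. Let $\alpha=2/(k+1)$ and $\Phi(y)=f(y)-f(x)+\ip a{y-x}$. We have $y_k-m_k=\alpha(w_k-w_{k-1})$. The upper bound of (F1) at $m_k$, followed by convexity of $f$, gives
\[
\Phi(y_k)\le(1-\alpha)\Phi(y_{k-1})+\alpha\ip{\nabla f(m_k)+a}{w_k-x}+\frac{\alpha^2}2\norm{w_k-w_{k-1}}^2.
\]
Since $\frac2k(w_{k-1}-w_k)-\nabla f(m_k)\in Aw_k$, monotonicity gives
\[
\ip{\nabla f(m_k)+a}{w_k-x}\le\frac1k\Big(\norm{w_{k-1}-x}^2-\norm{w_k-x}^2-\norm{w_k-w_{k-1}}^2\Big).
\]
As $\alpha^2/2\le\alpha/k$, the quantity $\frac{k(k+1)}2\Phi(y_k)+\norm{w_k-x}^2$ is nonincreasing in $k$. At $k=0$, it equals $\norm{x_0-x}^2$.
\end{proof}

\section{Omitted proofs of Section~\ref{sec:upper}}
\label{app:upper}

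\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replacing $(f,A)$ with $(f/L,A/L)$, we may assume $L=1$. Define $p_{K+1}$ by the recursion for $p_k$. For $0\le k\le K$, let
\[
\hat f=f+\ip{a_K}{\cdot},\qquad v_k=\nabla\hat f(x_k),\qquad y_k=x_k-v_k,\qquad\phi_k=\hat f(x_k)-\tfrac12\norm{v_k}^2.
\]
In this notation, the lower bound of (F1) for $\hat f$ reads
\begin{equation}
\phi_j\ge\phi_k+\ip{v_k}{y_j-y_k}\qquad\text{for all }0\le j,k\le K.
\label{eq:coco}
\end{equation}

\paragraph{Step 1: shifted iterates.}
Let $\bar a=a_K-a_1$ and $\hat p_0=0$, and define
\[
\hat p_k=p_k+(1-2\rho\theta_k^2)\bar a\quad(1\le k\le K+1),\qquad
\hat s_k=s_k-\rho(B_0-B_k)\bar a\quad(0\le k\le K).
\]
We have $1-2\rho\theta_1^2=1/\theta_0$, and $(1-1/\theta_k)\theta_k^2=\theta_{k+1}^2$ for $1\le k\le K$. Hence the recursion for $p_k$ becomes
\begin{equation}
\hat p_{k+1}=\Big(1-\frac1{\theta_k}\Big)\hat p_k+\frac1{\theta_k}v_k\qquad\text{for }k=0,\dots,K.
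\label{eq:phat}
\end{equation}
In particular, $\hat p_1=v_0/\theta_0$ and $\hat p_{K+1}=v_K$. The recursion for $s_k$ is $B_{k-1}s_k-B_ks_{k-1}=(1-\rho)b_k(a_k-a_1)$. Since $\rho B_0=1-\rho$, it becomes
\begin{equation}
B_{k-1}\hat s_k-B_k\hat s_{k-1}=(1-\rho)b_k(a_k-a_K)\qquad\text{for }k=1,\dots,K.
\label{eq:shat}
\end{equation}
We have $\hat s_0=0$ by definition, and $\hat s_K=0$ by \eqref{eq:shat} and $B_K=0$.

Next, for $0\le k\le K$, we have $x_k=u_k-(\theta_k-1)(p_k+s_k)$ and $v_k=\theta_kp_{k+1}-(\theta_k-1)p_k+\bar a$. So
\[
y_k=u_k-\theta_kp_{k+1}-(\theta_k-1)s_k-\bar a.
\]
With $u_{k-1}-u_k=b_kd_k$, this gives $y_{k-1}-y_k=\theta_k(p_k+p_{k+1}+2s_k)$ for $1\le k\le K$. For these $k$, Lemma~\ref{lem:theta}(i) shows
\begin{equation}
\rho(B_0-B_k)=1-\rho(2\theta_k^2-\theta_k)=1-\rho(\theta_k^2+\theta_{k+1}^2).
\label{eq:weight}
\end{equation}
So the shifts cancel in $p_k+p_{k+1}+2s_k$, and
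\begin{equation}
y_{k-1}-y_k=\theta_k(\hat p_k+\hat p_{k+1}+2\hat s_k)\qquad\text{for }k=1,\dots,K.
\label{eq:ystep}
\end{equation}

\paragraph{Step 2: the Lyapunov function.}
For $0\le k\le K$, let $D_k=\phi_k-\phi_K-\ip{\hat p_k}{y_k-y_K}$. Define $U_{K+1}=\norm{v_K}^2$ and
\[
U_k=\frac1{\theta_k^2}\Big(\phi_{k-1}-\phi_K-\ip{\hat p_k}{y_{k-1}-y_K}\Big)+\norm{\hat p_k}^2\qquad\text{for }k=1,\dots,K.
\]
By \eqref{eq:phat} and by \eqref{eq:coco} with $j=K$,
\begin{equation}
\phi_k-\phi_K-\ip{\hat p_{k+1}}{y_k-y_K}\le\Big(1-\frac1{\theta_k}\Big)D_k.
\label{eq:mix}
\end{equation}
For $k=0$, we have $1-1/\theta_0=2\rho\theta_1^2$, so \eqref{eq:mix} gives
\begin{equation}
U_1\le2\rho(\phi_0-\phi_K)+\rho\norm{v_0}^2=2\rho\big(\hat f(x_0)-\hat f(x_K)\big)+\rho\norm{v_K}^2.
\label{eq:U1}
\end{equation}
For $1\le k\le K-1$, it gives $U_{k+1}\le D_k/\theta_k^2+\norm{\hat p_{k+1}}^2$. This also holds for $k=K$, since $D_K=0$. Now use \eqref{eq:coco} with $j=k-1$, and then $v_k-\hat p_k=\theta_k(\hat p_{k+1}-\hat p_k)$ and \eqref{eq:ystep}. For $1\le k\le K$, we obtain
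\begin{align*}
U_{k+1}&\le U_k+\norm{\hat p_{k+1}}^2-\norm{\hat p_k}^2-\frac1{\theta_k^2}\ip{v_k-\hat p_k}{y_{k-1}-y_k}\\
&=U_k-2\ip{\hat p_{k+1}-\hat p_k}{\hat s_k}.
\end{align*}
Let $t_k=(\hat s_k-\hat s_{k-1})/b_k$. Sum over $k$, and sum by parts using $\hat s_0=\hat s_K=0$, to get
\begin{equation}
U_{K+1}\le U_1+2\sum_{k=1}^Kb_k\ip{t_k}{\hat p_k}.
\label{eq:sumU}
\end{equation}

\paragraph{Step 3: monotonicity.}
By \eqref{eq:shat}, for $1\le k\le K-1$ the vector $\hat s_k/B_k-\hat s_{k-1}/B_{k-1}$ is a positive multiple of $a_k-a_K$. Also, $z_k=u_k-B_kd_k$ and $z_{k+1}=u_k-B_kd_{k+1}$. Monotonicity of $A$ and two summations by parts give
\begin{align}
0&\le\sum_{k=1}^{K-1}\Big\langle\frac{\hat s_k}{B_k}-\frac{\hat s_{k-1}}{B_{k-1}},\,z_k-z_K\Big\rangle
=\sum_{k=1}^{K-1}\frac{\ip{\hat s_k}{z_k-z_{k+1}}}{B_k}\nonumber\\
&=\sum_{k=1}^{K-1}\ip{\hat s_k}{d_{k+1}-d_k}
=-\sum_{k=1}^Kb_k\ip{t_k}{d_k}.
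\label{eq:mono}
\end{align}

\paragraph{Step 4: a sum of squares.}
Since $s_1=s_0=0$, we have $t_1=-\rho\bar a$, and therefore $(s_k-s_{k-1})/b_k=t_k-t_1$. By \eqref{eq:weight}, $p_k+s_k=\hat p_k+\hat s_k-\theta_kt_1$ for $1\le k\le K$. Thus
\begin{align*}
d_k&=p_k+s_k-(\theta_{k-1}-1)\frac{s_k-s_{k-1}}{b_k}\\
&=\hat p_k+\hat s_k-(\theta_{k-1}-1)t_k-e_kt_1\\
&=\hat p_k+\frac{\hat s_k+\hat s_{k-1}}2+\frac{1+e_k}2t_k-e_kt_1.
\end{align*}
The terms $b_k\ip{t_k}{\hat s_k+\hat s_{k-1}}=\norm{\hat s_k}^2-\norm{\hat s_{k-1}}^2$ sum to zero. Using $\sum_kb_ke_k=0$, we get
\begin{align}
2\sum_{k=1}^Kb_k\ip{t_k}{d_k-\hat p_k}
&=\sum_{k=1}^Kb_k\Big((1+e_k)\norm{t_k}^2-2e_k\ip{t_k}{t_1}\Big)\nonumber\\
&=\sum_{k=1}^Kb_k\norm{t_k}^2+\sum_{k=2}^Kb_ke_k\norm{t_k-t_1}^2\ \ge\ 0,
\label{eq:sos}
\end{align}
where the inequality holds by Lemma~\ref{lem:theta}(ii).

Together, \eqref{eq:mono} and \eqref{eq:sos} show $\sum_kb_k\ip{t_k}{\hat p_k}\le0$. So $U_{K+1}\le U_1$ by \eqref{eq:sumU}, and \eqref{eq:U1} gives
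\[
(1-\rho)\norm{v_K}^2\le2\rho\big(\hat f(x_0)-\hat f(x_K)\big).
\]
As $\rho/(1-\rho)=1/(\theta_0^2-1)$, this is the first inequality of the theorem. The second follows from Lemma~\ref{lem:theta}(iii) and $a_K\in Ax_K$. The prox-grad statement follows from \eqref{eq:gapF}.
\end{proof}

\section{Omitted proofs of Section~\ref{sec:lower}}
\label{app:lower}

We use the notation of Section~\ref{ss:instance}. The definition of $M$ implies $M>N$ and $M>6^{12}$. For $c\in\mathcal C$, the Cauchy--Schwarz inequality gives $|\gamma_j-1|\le\sqrt{N/M}$. Hence
\begin{equation}
0<1-\sqrt{N/M}\le\gamma_j\le2,\qquad|\delta_j|\le\Lambda^{-2},\qquad
\norm\xi^2\le\frac{9N+M}{M}\le10,\qquad\norm{G_k(c)}\le4.
\label{eq:bounds}
\end{equation}
In particular, all $h_k$ and $H_k$ are $4$-Lipschitz.

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Take $c,c'\in\mathcal C$, and mark the quantities of $c'$ with a prime. Let
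\[
Q_k=M-\sum_{j=1}^k\psi_j+\ip{G_k(c)}{w(c')},
\quad\text{so that}\quad
\ell_k(c,w(c'))=Q_k-1-\frac{14k}\Lambda-\Lambda\gamma_k^2.
\]
Then $Q_0=0$. Fix $k<N$ and let $n=M-k$. The real coordinates contribute to $\ip{G_{k+1}(c)-G_k(c)}{w(c')}$ the amount
\[
n(\gamma_k-2\delta_k)\gamma_k'-(n-1)\gamma_{k+1}\gamma_{k+1}'
=n(\gamma_k\delta_k'-\delta_k\gamma_k')-n\delta_k\delta_k'+\gamma_{k+1}\gamma_{k+1}'.
\]
For real $\alpha,\beta,\alpha',\beta'$, we have $\ip{\alpha+i\beta}{i(\alpha'+i\beta')}=\beta\alpha'-\alpha\beta'$. So the complex coordinates contribute
\[
M\ip{\xi_{k+1}}{i\xi_{k+1}'}=n(\delta_k\gamma_k'-\gamma_k\delta_k')+\frac{\psi_{k+1}-\psi_{k+1}'}2.
\]
Adding the two contributions and $-\psi_{k+1}$, we find
\[
Q_{k+1}-Q_k=\Big(\gamma_{k+1}\gamma_{k+1}'-\frac{\psi_{k+1}+\psi_{k+1}'}2\Big)-(M-k)\delta_k\delta_k'.
\]
The term in parentheses is nonpositive, and $\sum_k(M-k)|\delta_k\delta_k'|\le1$ by Cauchy--Schwarz. So $Q_k\le1$ and $\ell_k(c,w(c'))\le0$ for all $k$ and $c$. This means $H_N(w(c'))=0$.

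If $c'=c$ and $\psi_j=\gamma_j^2$ for all $j$, the term in parentheses vanishes, so $Q_N\ge-1$. The second claim follows from $N\le M$ and $\gamma_N\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
First let $x\in E_k$, and let $y=(r;\zeta)=\Prox_{H_k}(x)$. We claim that
\begin{equation}
h_j(y)\le H_k(y)-\frac1\Lambda\qquad\text{for }j=k+1,\dots,N.
\label{eq:slack}
\end{equation}
The map $c\mapsto\ell_k(c,y)$ is an affine function minus $\Lambda\gamma_k^2$. Let $\bar\gamma$ be the $\gamma_k$-coordinate of one of its maximizers over the convex set $\mathcal C$. First-order optimality gives
\begin{equation}
\ell_k(c,y)\le h_k(y)-\Lambda(\gamma_k-\bar\gamma)^2\qquad\text{for all }c\in\mathcal C.
\label{eq:concave}
\end{equation}
In particular, every maximizer has $\gamma_k=\bar\gamma$. By (F2) and (F3), $x-y$ is a convex combination of $0$, of slopes $G_j(c)\in E_k$ with $j<k$, and of slopes $G_k(c)$ with $\gamma_k=\bar\gamma$. Hence $y\in E_{k+1}$ and $-\bar\gamma\le r_k\le0$.

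Let $k\le j<N$ and $c\in\mathcal C$. Block $j+1$ of $y$ vanishes, so
\[
\ell_{j+1}(c,y)-\ell_j(c,y)=-\psi_{j+1}-\frac{14}\Lambda+\Lambda(\gamma_j^2-\gamma_{j+1}^2)+(2\delta_j-\gamma_j)r_j.
\]
By \eqref{eq:bounds}, both $|\gamma_j^2-\gamma_{j+1}^2|$ and $|2\delta_jr_j|$ are at most $4/\Lambda^2$. With $\psi_{j+1}\ge\gamma_{j+1}^2$, this gives
\[
\ell_{j+1}(c,y)-\ell_j(c,y)\le-\gamma_j(\gamma_j+r_j)+\frac8{\Lambda^2}-\frac{10}\Lambda\le-\gamma_j(\gamma_j+r_j)-\frac2\Lambda.
\]
For $j>k$, the right side is negative, because $r_j=0$. For $j=k$, it is at most $2|\bar\gamma-\gamma_k|-2/\Lambda$. Then \eqref{eq:concave} gives
\[
\ell_{k+1}(c,y)\le h_k(y)+2|\bar\gamma-\gamma_k|-\Lambda(\bar\gamma-\gamma_k)^2-\frac2\Lambda\le h_k(y)-\frac1\Lambda.
\]
This proves \eqref{eq:slack}.

Now let $\norm{x'-x}\le M^{-2}$ and $y'=\Prox_{H_k}(x')$, so that $\norm{y'-y}\le M^{-2}$. The functions in \eqref{eq:slack} are $4$-Lipschitz and $8M^{-2}<1/\Lambda$, so $H_N(y')=H_k(y')$. Since $H_N\ge H_k$ everywhere, $y'$ also minimizes $H_N+\frac12\norm{x'-\cdot}^2$. Therefore $f_N(x')=f_k(x')$ and $\nabla f_N(x')=x'-y'=\nabla f_k(x')\in E_{k+1}$.
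\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
We first show that $\norm{\nabla f_N(x)+Sx}>2/\sqrt M$ for every $x=(r;\zeta)\in E_K$. Suppose otherwise. Write $\nabla f_N(x)=(q;\chi)$ and $\eta=\chi+i\zeta/M$. Then the residual vector is $(q;\eta)$, so $\norm q\le2/\sqrt M$ and $\norm\eta\le2/\sqrt M$.

By Lemma~\ref{lem:chain}, both $(q;\chi)$ and $y=x-(q;\chi)$ lie in $E_{K+1}=E_N$. By (F2), $(q;\chi)\in\partial H_N(y)$. Thus $\norm\chi\le\sqrt{10}$ by (F3) and \eqref{eq:bounds}.

Define $c$ by $\gamma_0=1$, $\gamma_{j+1}=\gamma_j-q_j/2$, and $\psi_{j+1}=\gamma_{j+1}^2$ for $j=0,\dots,N-1$. The bound on $\norm q$ ensures $c\in\mathcal C$. Let $\bar w$ and $\bar\xi$ be $w(c)$ and $\xi$ with block $N$ set to zero. The subgradient inequality and Lemma~\ref{lem:hidden} give
\[
\ell_N(c,y)\le H_N(y)\le H_N(w(c))+\ip{(q;\chi)}{y-w(c)}=\ip{(q;\chi)}{y-\bar w}.
\]
The projection of $G_N(c)$ onto $E_N$ is $(q;\bar\xi)$, and $y-\bar w\in E_N$. Subtracting $\ip{G_N(c)}{y-\bar w}$ from both sides therefore gives
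\[
\ell_N(c,\bar w)\le\ip{\chi-\bar\xi}{\zeta-\chi-iM\bar\xi}.
\]
Substitute $\zeta=iM(\chi-\eta)$. Since $\ip{\chi-\bar\xi}{i(\chi-\bar\xi)}=0$, we obtain
\begin{equation}
\ell_N(c,\bar w)\le-\ip{\chi-\bar\xi}{iM\eta+\chi}\le2\sqrt{10}\big(2\sqrt M+\sqrt{10}\big)\le13\sqrt M+20.
\label{eq:upperell}
\end{equation}
On the other hand, $\ip{\xi_N}{i\xi_N}=0$ implies
\[
\ell_N(c,\bar w)=\ell_N(c,w(c))+(M-N)\gamma_N^2.
\]
Combining this with \eqref{eq:upperell} and Lemma~\ref{lem:hidden},
\[
(M-N)\gamma_N^2\le14M^{3/4}+13M^{1/2}+4M^{1/4}+22\le53M^{3/4}.
\]
Let $\beta=1-N/M$. The choice of $M$ gives $\beta\ge6M^{-1/12}$, and \eqref{eq:bounds} gives $\gamma_N\ge1-\sqrt{1-\beta}\ge\beta/2$. So $(M-N)\gamma_N^2\ge M\beta^3/4\ge54M^{3/4}$, a contradiction.

Finally, $\nabla f_N+S$ is $2$-Lipschitz. So whenever $\dist(x,E_K)\le M^{-2}$,
\[
\norm{\nabla f_N(x)+Sx}^2\ge\frac4M\big(1-M^{-3/2}\big)^2\ge\frac4M\Big(1-\frac1M\Big).\qedhere
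\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $L=1$ and $\Delta=M-1$. Indeed, for linear $A$, replace $(f,A)$ with $(L\sigma^2f(\cdot/\sigma),LA)$ and scale all points by $\sigma>0$. This multiplies the smoothness constant by $L$, the gap by $L\sigma^2$, and the squared residual by $L^2\sigma^2$. The general case follows with $\sigma^2=\Delta/(L(M-1))$.

\paragraph{Embeddings.}
A \emph{frame} consists of a unit vector in the real factor of $\cH$ and two Hermitian-orthonormal vectors in the complex factor. We identify it with the isometry $\R\times\C^2\to\cH$ that it defines. Two frames are orthogonal if the ranges of these isometries are orthogonal. Mutually orthogonal frames $W_0,\dots,W_N$ define an isometry $W\colon V\to\cH$ with $AW=WS$. Taking adjoints gives $W^*A=SW^*$.

Let $f=f_N\circ W^*$, which is convex and $1$-smooth. We have $f\ge0$ and $f(0)\le H_N(0)\le M-1$, so $\Gap(0)\le M-1$.

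To see that \eqref{M} is solvable, recall that $h_k$ depends only on the blocks $0,\dots,k$ and that $\gamma_k$ has a positive lower bound on $\mathcal C$. So we can choose $r_0,\dots,r_N$ successively, each sufficiently negative, such that $h_k(r;0)\le0$ for all $k$. Then $x_\star=W(r;0)$ minimizes $f$ and satisfies $Ax_\star=0$.

Since $W^*$ is nonexpansive and $W^*W=I$,
\begin{equation}
\norm{\nabla f(x)+Ax}\ge\norm{\nabla f_N(W^*x)+SW^*x}\qquad\text{for all }x\in\cH.
\label{eq:embed}
\end{equation}

\paragraph{A simulated run.}
Number the rounds $0,\dots,K-1$, and answer the queries of round $j$ with the values and gradients of $f_j\circ W^*$. This function depends only on $W_0,\dots,W_j$. Let $X_j$ be the set of queries in round $j$, let $X_K=\{x_{\mathrm{out}}\}$, and let $X_N=\emptyset$. Then $Y_k=X_0\cup\dots\cup X_k$ is determined by the seed and by $W_0,\dots,W_{k-1}$. We choose the frames in order, aiming for
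\begin{equation}
\norm{W_k^*x}\le\frac{M^{-2}}{N+1}\qquad\text{for all }x\in Y_k\text{ and }k=0,\dots,N.
\label{eq:good}
\end{equation}

In case (a), choose the vectors of $W_k$ orthogonal to the earlier frames and to the corresponding components of the points of $Y_k$, using the Hermitian product in the complex factor. This imposes at most $3(K+1)$ linear conditions in each factor, so it is possible when $m\ge3K+5$. Then \eqref{eq:good} holds with left side zero.

In case (b), suppose nonrandom frames $W_0,\dots,W_{k-1}$ have been fixed. Take an infinite sequence $Z_1,Z_2,\dots$ of frames that are orthogonal to them and to each other. For every seed, $Y_k$ is finite, so Bessel's inequality gives $\max_{x\in Y_k}\norm{Z_n^*x}\to0$ as $n\to\infty$. The convergence therefore also holds in probability. Set $W_k=Z_n$, with $n$ so large that the condition for $k$ in \eqref{eq:good} fails with probability at most $\varepsilon/(N+1)$. The resulting $W$ is nonrandom, and \eqref{eq:good} holds with probability at least $1-\varepsilon$.

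\paragraph{The true run.}
When \eqref{eq:good} holds, $\dist(W^*x,E_j)\le M^{-2}$ for all $x\in X_j$ and $0\le j\le K$. By Lemma~\ref{lem:chain}, each simulated answer then equals the true answer for $f$. By induction on the rounds, the simulated run is the run of the method on $f$ with the same seed. Lemma~\ref{lem:residual} and \eqref{eq:embed} now give
\[
\norm{\nabla f(x_{\mathrm{out}})+Ax_{\mathrm{out}}}^2\ge\frac{4(M-1)}{M^2}=\frac{4L\Delta}{M^2}.\qedhere
\]
\end{proof}

\end{document}
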